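\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gen}{\mathit{ge}}
\newcommand{\bt}{\bm\theta}
\newcommand{\ct}{\check{\bm\theta}}
\newcommand{\be}{\bm\epsilon}

\title{\bf How Fast Must the Noise Accumulate?\\ The Exact Generalization Error of Perturbed Stochastic Gradient Descent in Non-convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbing the weights is the standard way to obtain generalization bounds for stochastic gradient descent (SGD) on non-convex losses. Its drawback is that the noise accumulates over the iterations. We determine how much accumulation is necessary. Run $k$ steps of size $\eta$ on $n$ examples, with expected batch size $b$, an $R$-sub-Gaussian $G$-Lipschitz loss and an arbitrary regularizer. Evaluate the gradients at weights perturbed with variance at most $\sigma^2$ per coordinate. For small noise and $n/b\to\infty$, the smallest worst-case generalization error over all temporal laws of the noise, Gaussian or not, is
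\[
(1+o(1))\,\fr{Rk\eta G}{n\sqrt{\sigma^2-\sigma_c^2}},\qquad \sigma_c^2=\frac{1}{2\pi^2}\Big(\frac{\eta G}{b}\Big)^2\log\frac nb,
\]
when $\sigma/\sigma_c$ stays above a constant larger than one and this expression is at most $R$. Below $\sigma_c$ no perturbation helps, and the worst-case error for bounded losses is asymptotically as large as it can be. The optimal noise is logarithmically correlated over short times, and $\sigma_c$ corresponds to the critical point of Gaussian multiplicative chaos. Langevin noise and independent weight noise both need a variance nearly linear in $k$. The upper bounds require no smoothness, are dimension-free, and hold for the unperturbed iterate without a flatness term.
\end{abstract}

\noindent\textbf{Keywords:} Generalization error, Stochastic gradient descent, Correlated noise, Gaussian multiplicative chaos, Non-convex loss

\section{Introduction}
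Let $S=\{\bm X_1,\ldots,\bm X_n\}$ consist of independent draws from a distribution $\mu$, and let $f(\bm x,\bt)$ be the loss of the weights $\bt\in\mathbb R^d$ on an example $\bm x$. Training seeks a small value of
\[
F_S(\bt)=\frac1n\sum_{i=1}^n f(\bm X_i,\bt)+r(\bt),
\]
where the regularizer $r$ does not depend on the sample. Both $f$ and $r$ are differentiable in $\bt$, and neither has to be convex. The generalization error of a random output $\bt$ is
\[
\gen(\bt)=\E\Big[f(\bm X,\bt)-\frac1n\sum_{i=1}^n f(\bm X_i,\bt)\Big],
\]
where $\bm X\sim\mu$ is a fresh example.

Without convexity, SGD can amplify the influence of a single example. Noise in the weights hides that influence, at a cost proportional to its variance. Independent noise added at every step has a variance that grows linearly with the number of steps. Xiong, Ding, Zuo and Li \cite{xiong} sought a bound of order $1/n$ from noise that does not accumulate at all. This paper finds the best possible trade-off between the size of the noise and the generalization error.

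\subsection{Literature Review}
For smooth convex losses, Hardt, Recht and Singer \cite{hardt} proved the bound $2k\eta G^2/n$. For non-convex losses and a constant step size, their argument loses a factor exponential in $k\eta$.

Neu et al.\ \cite{neu} and Wang and Mao \cite{wang} use \emph{virtual} noise, which appears only in the analysis. Their bounds are the sum of a flatness term and a trajectory term with prefactor $n^{-1/2}$; see \cite{peng,parto} for refinements. Xiong et al.\ \cite{xiong} call this accumulating perturbation \emph{T1pm-SGD}. They propose \emph{T2pm-SGD}, in which each iterate receives its own independent perturbation, and state a trajectory term of order $1/n$. Remark~\ref{r:false} gives a counterexample to that inequality.

The rate $1/n$ is known for \emph{real} Langevin noise \cite{mou,li}. These results require the noise in each step to be at least comparable to the step, so the accumulated variance is linear in $k$. Harel et al.\ \cite{harel} give time-uniform bounds of order $n^{-1/2}$ for the continuous dynamics. The real-noise version of \emph{T2pm-SGD} is the anticorrelated noise injection of \cite{orvieto}.

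The closest work concerns correlated noise in differential privacy \cite{dwork,chan,kairouz}. The square-root filter used below comes from that literature \cite{fhu}, as does its damped version \cite{ccnu}. For $T$ epochs in a fixed order, the optimal factorization error has order $T+\sqrt T\log k$ \cite{kalinin}. Random batches are known to help \cite{ccband,ccamp,ccexact}. In particular, for non-adaptive inputs, shuffling saves the binary tree mechanism a factor $\sqrt{\log k}$ up to a doubly logarithmic loss \cite{ccamp}. We know of no earlier work that identifies the optimum under random batches, or the threshold $\sigma_c$.

\subsection{Contributions and organization of the paper}
Throughout, we write
\[
q=\frac bn,\qquad m=\frac nb,\qquad T=\frac km,\qquad a=\frac{\eta G}{b},\qquad \sigma_c^2=\frac{a^2\log m}{2\pi^2}.
\]
Thus $m$ is the number of steps per epoch, $T$ is the number of epochs, and $a$ bounds the displacement caused by one example in one step. Note that $Ta=k\eta G/n$.

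We first prove a finite-sample bound of order $Rk\eta G/(n\sigma)$ for every batch size, with noise whose variance need only be of order $a^2\log k$. Our main result, Theorem~\ref{t:main}, then gives the exact minimax error, including the threshold and the leading constant. We also show that no perturbation helps below the threshold, and we locate the two earlier perturbations relative to the optimum. The table summarizes the variance $\sigma^2/a^2$ needed for a worst-case error of $\lambda R$, for small $\lambda$.

\begin{center}
\begin{tabular}{lll}
\hline
Perturbation & Variance $\sigma^2/a^2$ & Source\\ \hline
Accumulating (\emph{T1pm}) & at least $k/((2+o(1))\log m)$ & Theorem~\ref{t:types}\\
Independent (\emph{T2pm}) & of order $kT^2/\lambda^2$ & Theorem~\ref{t:types}\\
Correlated, fixed batch order & of order $(T^2+T\log^2k)/\lambda^2$ & from \cite{kalinin}\\
Best possible & $(1+o(1))\big(T^2/\lambda^2+(\log m)/(2\pi^2)\big)$ & Theorem~\ref{t:main}\\ \hline
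\end{tabular}
\end{center}

Section 2 states these results. Section 3 treats clipping and other batch rules. Section 4 describes the cost of the noise in optimization, and Section 5 concludes. The proofs of the theorems are in Section 6.

\section{Main Results}
\subsection{Updating Rules}
At each step, every example joins the mini-batch $M_s$ independently with probability $q$. Starting from $\bt_0=0$, perturbed SGD is
\begin{equation}\label{e:sgd}
\ct_s=\bt_s+\be_s,\qquad
\bt_s=\bt_{s-1}-\eta\nabla r(\ct_{s-1})-\frac\eta b\sum_{i\in M_s}\nabla f(\bm X_i,\ct_{s-1}).
\end{equation}
A \emph{perturbation of level $\sigma$} is the law of a centered real sequence $(\epsilon_0,\ldots,\epsilon_k)$ with $\max_s\E\epsilon_s^2\le\sigma^2$. The $d$ coordinates of $(\be_s)$ are independent copies of this sequence, independent of the data and the batches. The dependence in time is unrestricted, and the law need not be Gaussian.

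In \emph{T1pm-SGD} the sequence is a Gaussian random walk with step variance $\sigma^2/k$. In \emph{T2pm-SGD} the variables $\epsilon_1,\ldots,\epsilon_k$ are independent $N(0,\sigma^2)$. In both, $\epsilon_0=0$. Unlike in \cite{xiong}, the gradients in \eqref{e:sgd} are evaluated at the perturbed weights.

\begin{remark}\label{r:false}
This change is necessary. Theorem 3 of \cite{xiong} asserts that noiseless SGD satisfies
\[
|\gen|\le|\xi_k|+\frac{c_0c_1\eta\sqrt{2k}}{n\sigma}.
\]
Here $c_0$ bounds the loss, $c_1$ bounds the centered gradient, and $\xi_k$ is the change in $\gen$ caused by adding $N(0,\sigma^2\bm I_d)$ noise to the output. Take $d=1$, uniform signs $X_i$, $f(x,\theta)=x\sin\theta$, $b=n$ and $\sigma=1$, so that $c_0=1$ and $c_1=2$ are valid. Then $\theta_k=-k\eta\bar X+O(|\bar X|^3)$, so $\gen=k\eta/n+O(n^{-2})$. Gaussian smoothing multiplies the sine by $e^{-1/2}$, so $\xi_k=(1-e^{-1/2})\gen$. The assertion would give $k\le8e$. It therefore fails for $k\ge22$ and large $n$.
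\end{remark}

A \emph{filter} is a summable sequence $c_j\ge0$, $j\ge0$, with $c_0>0$. Given independent standard Gaussian vectors $\bm\zeta_s$, define $\be_0=0$ and
\begin{equation}\label{e:filter}
\sum_{t=1}^s c_{s-t}\bm\nu_t=a\bm\zeta_s,\qquad \be_s=\bm\nu_1+\cdots+\bm\nu_s .
\end{equation}
A filter supported at zero gives \emph{T1pm-SGD}. A filter that is constant on $\{0,\ldots,k-1\}$ gives \emph{T2pm-SGD}. The optimal filters lie between these. They are built from
\begin{equation}\label{e:sqrt}
c_j=\gamma\sqrt\pi\,\beta_j\rho^j,\qquad \beta_j=4^{-j}\binom{2j}{j},\qquad 0\le\rho<1,
\end{equation}
whose generating function is $\hat c(z)=\gamma\sqrt\pi(1-\rho z)^{-1/2}$.

\subsection{Upper Bound of $\gen$ for Sub-Gaussian Loss}
\noindent\textbf{Condition 1.} $\|\nabla f(\bm x,\bt)\|\le G$ for all $\bm x$ and $\bt$.

\noindent\textbf{Condition 2.} For every $\bt$, the loss is $R$-sub-Gaussian: $\E e^{t(f(\bm X,\bt)-\E f(\bm X,\bt))}\le e^{R^2t^2/2}$ for all real $t$.
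\medskip

For a filter, put $\kappa_j=\sum_{u\ge0}c_uc_{u+|j|}$ and $\Xi=\sum_{j\in\mathbb Z}\kappa_je^{\kappa_j}$.

\begin{theorem}\label{t:filter}
Under Conditions 1 and 2, every filter satisfies
\[
|\gen(\ct_k)|\le Rq\sqrt{k\,\Xi\,e^{q\Xi}},\qquad
|\gen(\bt_k)|\le Rq\sqrt{k\,\Xi\,e^{q\Xi}}+\frac{2k\eta G^2}{n}.
\]
\end{theorem}

\begin{theorem}\label{t:finite}
Suppose that $Ta\le\sigma$ and that $\delta:=a\sqrt{1+\log k}/\sigma\le1/4$. There is a filter of the form \eqref{e:sqrt}, with level $\sigma$, for which Conditions 1 and 2 imply
\[
|\gen(\ct_k)|\le(1+C\sqrt\delta)\,\frac{RTa}{\sigma}=(1+C\sqrt\delta)\,\frac{Rk\eta G}{n\sigma}.
\]
Here $C$ is an absolute constant. The same bound holds for $\bt_k$ after adding $2k\eta G^2/n$.
\end{theorem}

\begin{remark}
Passing from $\ct_k$ to $\bt_k$ costs no flatness term. It costs exactly the bound that \cite{hardt} gives in the convex case.
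\end{remark}

\subsection{The Exact Value of $\gen$}
A \emph{problem} is a choice of $(d,\mu,f,r)$. Define the minimax error
\[
\mathcal E(\sigma)=\inf_{\text{perturbations of level }\sigma}\ \ \sup_{\text{problems satisfying Conditions 1, 2}}|\gen(\ct_k)|.
\]
We consider sequences of parameters in the following regime.
\medskip

\noindent\textbf{Condition 3.} $m\to\infty$, $T\ge1$, and $G(\sigma+\sigma_c)\sqrt{\log k}=o(R)$.
\medskip

The last requirement says that the noise in any one direction is small on the scale over which the loss varies.

\begin{theorem}\label{t:main}
Assume Condition 3.
\begin{enumerate}
\item[(i)] If $\liminf\sigma/\sigma_c>1$ and $\lambda:=Ta/\sqrt{\sigma^2-\sigma_c^2}\le1$, then
\[
\mathcal E(\sigma)=(1+o(1))R\lambda=(1+o(1))\frac{Rk\eta G}{n\sqrt{\sigma^2-\sigma_c^2}}.
\]
A sum of at most two filters of the form \eqref{e:sqrt} attains this value.
\item[(ii)] If $\limsup\sigma/\sigma_c<1$, then $\mathcal E(\sigma)/R\to\infty$.
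\end{enumerate}
Both statements also hold with $\bt_k$ in place of $\ct_k$.
\end{theorem}

\begin{remark}
The variance has two separate uses. The part $\sigma_c^2$ hides the \emph{times} at which an example was used. The remainder hides its total contribution $Ta$.

The constant can be read off from the lower bound. One use of an example creates a jump of size $a$ in the trajectory. The Hilbert transform turns this jump into a peak of height $a(\log m)/\pi$ without increasing the mean square of the noise. The largest of $m$ Gaussian noise values is at most about $\sigma\sqrt{2\log m}$. The two heights agree at $\sigma=\sigma_c$. The main work is to show that no test does better.
\end{remark}

\subsection{$\gen$ for Bounded Loss}
\noindent\textbf{Condition 4.} $|f(\bm x,\bt)|\le R$ for all $\bm x$ and $\bt$.
\medskip

This implies Condition 2. Define $\mathcal E_{\rm b}(\sigma)$ as above, using Conditions 1 and 4. An example is never sampled with probability $(1-q)^k$, and in that case the output is independent of it. Hence the error is always at most $2R(1-(1-q)^k)$, which is $(2+o(1))R(1-e^{-T})$ under Condition 3.

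\begin{theorem}\label{t:bounded}
Assume Condition 3. If $\limsup\sigma/\sigma_c<1$, then
\[
\mathcal E_{\rm b}(\sigma)=(2+o(1))R(1-e^{-T}).
\]
In the setting of Theorem~\ref{t:main}(i), $cRTa/\sigma\le\mathcal E_{\rm b}(\sigma)\le(1+o(1))R\lambda$ for large $m$, with an absolute constant $c>0$.
\end{theorem}

For a fixed number of epochs, $\mathcal E_{\rm b}(\sigma)/R$ thus drops from its largest possible limit to zero as $\sigma$ crosses $\sigma_c$.

\begin{theorem}\label{t:types}
Assume Condition 3, and take the worst case over problems satisfying Conditions 1 and 4.
\begin{enumerate}
\item[(i)] If $\limsup 2\sigma^2\log m/(ka^2)<1$, the error of \emph{T1pm-SGD} is $(2+o(1))R(1-e^{-T})$.
\item[(ii)] For large $m$, the error of \emph{T2pm-SGD} is within absolute constant factors of $R\min\{1,\sqrt k\,Ta/\sigma\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Independent perturbations lose a factor $\sqrt k$ because the dynamics can average them away. Accumulating perturbations have the opposite defect: their increments are too small to hide a single use of an example.
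\end{remark}

\section{Clipped SGD and Its Generalization Error Bounds}
The bounds for $\ct_k$ use Condition 1 only to limit the effect of one example on one step. Clipping enforces such a limit directly.

\begin{theorem}\label{t:clip}
Under Condition 2, the upper bounds for $\ct_k$ in Theorems~\ref{t:filter}--\ref{t:main}, written in terms of $a$, $q$ and $T$, hold for the following variants of \eqref{e:sgd}.
\begin{enumerate}
\item[(i)] Each example's gradient is clipped to norm $G$, with $a=\eta G/b$.
\item[(ii)] The batches are independent uniform subsets of size $b<n$ and Condition 1 holds, with $a=2\eta G/b$.
\item[(iii)] The mini-batch gradient is clipped to norm $G$, under either batch rule, with $a=2\eta G$.
\end{enumerate}
Cases (i) and (iii) need no assumption on the gradients. In case (i), the conclusions of Theorems~\ref{t:main} and~\ref{t:bounded} for $\ct_k$ are unchanged when Condition 1 is dropped.
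\end{theorem}

\section{The Cost of the Noise}
Flatness determines the cost of the noise in optimization. Suppose that $\|\nabla F_S(\bt+\bm v)-\nabla F_S(\bt)\|\le\|H\bm v\|$ for a fixed matrix $H$ with $\eta\|H\|_{\rm op}\le1$. The mini-batch gradient is conditionally unbiased and has variance at most $G^2/b$. The usual descent inequality (compare \cite{koloskova}) gives
\[
\E F_S(\bt_{s+1})\le\E F_S(\bt_s)-\frac\eta2\E\|\nabla F_S(\bt_s)\|^2+\frac\eta2\E\|H\be_s\|^2+\frac{\eta^2\|H\|_{\rm op}G^2}{2b}.
\]
Summing over $s$, we obtain
\begin{equation}\label{e:opt}
\frac1k\sum_{s<k}\E\|\nabla F_S(\bt_s)\|^2\le\frac{2\E[F_S(0)-\inf F_S]}{k\eta}+\frac{\eta\|H\|_{\rm op}G^2}{b}+\sigma^2\|H\|_F^2 .
\end{equation}
Only the last term is due to the perturbation, and it depends on the perturbation only through its level. Keep $R$, $G$, $H$ and the initial suboptimality fixed in the next two examples.

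If $k\eta\asymp1$ and $T\ge1$, take $\sigma=n^{-1/3}$. The generalization error in Theorem~\ref{t:finite} and the last term of \eqref{e:opt} are then both $O(n^{-2/3})$, for every batch size. This is the rate sought in \cite{xiong}. When $m\to\infty$ and $k$ is polynomial in $n$, Theorem~\ref{t:main} and the monotonicity of $\mathcal E$ show that $\inf_\sigma\{\sigma^2+\mathcal E(\sigma)\}$ has exactly this order.

If $b=1$, $k=n$ and $\eta=n^{-1/2}$, take $\sigma=n^{-1/4}$. Then \eqref{e:opt} retains the usual rate $O(n^{-1/2})$, and the generalization error is $O(n^{-1/4})$. At this noise level, Theorem~\ref{t:types} shows that Conditions 1 and 4 give no vanishing bound for either \emph{T1pm-SGD} or \emph{T2pm-SGD}.

\section{Conclusions}
Noise that protects non-convex SGD must accumulate, but within an epoch it need do so only logarithmically. After a variance of $\sigma_c^2$ has been spent on hiding the batch times, the rest yields a generalization error of order $1/n$ with an exactly determined constant.

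The results have three limitations. They concern SGD with real perturbations; the case $\sigma=0$ of Theorem~\ref{t:bounded} shows that this cannot be avoided under our conditions. The lower bounds use a high dimension and a steep regularizer, and we do not know whether the threshold is smaller when the whole objective is Lipschitz or smooth. Finally, the error terms near $\sigma_c$ decay slowly, so Theorem~\ref{t:filter} is the appropriate bound for numerical use.

\section{Technical Details}
\subsection{Lemmas}
We write $\mathrm{MI}$ for mutual information and use three published results.

\emph{Kahane's inequality} \cite{kahane,rv}. Let $(A_i)$ and $(B_i)$ be finite centered Gaussian families with $\E A_iA_j\le\E B_iB_j$ for all $i,j$. For weights $p_i\ge0$ and a convex function $\Phi$ on $[0,\infty)$ of at most polynomial growth,
\[
\E\Phi\Big(\sum_ip_ie^{A_i-\E A_i^2/2}\Big)\le\E\Phi\Big(\sum_ip_ie^{B_i-\E B_i^2/2}\Big).
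\]

\emph{The individual-sample bound} \cite{bu}. Under Condition 2, any output $\bt$ satisfies
\[
|\E f(\bm X,\bt)-\E f(\bm X_i,\bt)|\le R\sqrt{2\,\mathrm{MI}(\bm X_i;\bt)}.
\]

\emph{The I-MMSE identity} \cite{guo}. If $U$ is a bounded random vector and $Y_\tau=\sqrt\tau U+\zeta$ with independent standard Gaussian $\zeta$, then $\frac{d}{d\tau}\mathrm{MI}(U;Y_\tau)=\frac12\E\|U-\E[U|Y_\tau]\|^2$.

Let $I=(I_1,\ldots,I_k)$ have independent Bernoulli$(q)$ entries, and put $N_s=I_1+\cdots+I_s$. For a positive semidefinite $k\times k$ matrix $K$, let $D(K)$ be the Kullback--Leibler divergence of $K^{1/2}I+\zeta$ from $\zeta$. Equivalently, with $\Phi(x)=x\log x$ and $g\sim N(0,K)$,
\[
D(K)=\E\Phi\Big(\sum_{\iota\in\{0,1\}^k}\mathbb P(I=\iota)\,e^{\iota^\top g-\iota^\top K\iota/2}\Big).
\]
By Kahane's inequality, $D$ is nondecreasing in the entries of $K$. For a filter, let $\mathsf C=(c_{s-t}1_{s\ge t})_{s,t\le k}$ and $K=(\kappa_{s-t})_{s,t\le k}$. Then $K$ is positive semidefinite, and $\mathsf C^\top\mathsf C\le K$ entrywise.

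The first lemma reduces the algorithm to a scalar problem without feedback. Reductions of this kind for nonnegative matrices appear in \cite{ccamp,ccexact}.

\begin{lemma}\label{l:reduce}
Under Conditions 1 and 2, every filter satisfies
\[
|\gen(\ct_k)|\le R\sqrt{2D(\mathsf C^\top\mathsf C)}\le R\sqrt{2D(K)}.
\]
The same bounds hold for $\bt_k$ after adding $2GTa$.
\end{lemma}

\begin{proof}
Fix $i$, let $I_s=1\{i\in M_s\}$, and let $\mathcal G$ contain the other examples and their batch memberships. The objects $\mathcal G$, $\bm X_i$, $I$ and $(\bm\zeta_s)$ are independent, and
\begin{equation}\label{e:structure}
\ct_s=\bm b_s+aI_s\bm\delta_s+\bm\nu_s,\qquad\|\bm\delta_s\|\le1 .
\end{equation}
Here $\bm b_s$ is a function of $(\mathcal G,\ct_{s-1})$, and $\bm\delta_s$ is a function of $(\mathcal G,\bm X_i,\ct_{s-1})$. Define
\[
\bm V_s=\frac1a\sum_{t\le s}c_{s-t}(\ct_t-\bm b_t)=\bm\zeta_s+\bm h_s^I,\qquad
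\bm h_s^\iota=\sum_{t\le s}c_{s-t}\iota_t\bm\delta_t .
\]
Given $\mathcal G$, the sequences $(\bm V_t)_{t\le s}$ and $(\ct_t)_{t\le s}$ determine each other. Given also $\bm X_i$, the vector $\bm h_s^\iota$ is a function of $(\bm V_t)_{t<s}$. The conditional density of $\bm V$ relative to the standard Gaussian law is therefore
\[
\Lambda=\sum_\iota\mathbb P(I=\iota)\prod_{s=1}^k e^{\langle\bm h_s^\iota,\bm V_s\rangle-\|\bm h_s^\iota\|^2/2}.
\]

We bound $\E\Phi(\Lambda)$ under the standard Gaussian law. For $s=k,k-1,\ldots,1$, replace the $s$th factor by $e^{(\mathsf C\iota)_sz_s-(\mathsf C\iota)_s^2/2}$, where $z_s$ is a new scalar standard Gaussian. At each replacement, condition on $(\bm V_t)_{t<s}$ and $(z_t)_{t>s}$. Since the filter is nonnegative,
\[
\langle\bm h_s^\iota,\bm h_s^{\iota'}\rangle\le(\mathsf C\iota)_s(\mathsf C\iota')_s .
\]
Kahane's inequality shows that the replacement cannot decrease the expectation. Thus $\E\Phi(\Lambda)\le D(\mathsf C^\top\mathsf C)$. The Gaussian reference law does not depend on $\bm X_i$, so $\mathrm{MI}(\bm X_i;(\mathcal G,\bm V))\le D(\mathsf C^\top\mathsf C)$. The individual-sample bound now gives the claim for $\ct_k$.

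The vector $\bt_k-a\sum_sI_s\bm\delta_s=\sum_s(\bm b_s-\ct_{s-1})$ is also a function of $(\mathcal G,\bm V)$, so the same bound applies to it. Its expected distance from $\bt_k$ is at most $Ta$. Condition 1, applied to the losses on $\bm X$ and on $\bm X_i$, gives the claim for $\bt_k$.
\end{proof}

For $\tau\in[0,1]$, let $I'$ be a conditionally independent draw from the posterior of $I$ given $\sqrt\tau K^{1/2}I+\zeta$. The pair $(I,I')$ is exchangeable. Put $g=K^{1/2}\zeta$ and
\[
B_t=\exp\big(\tau(KI)_t+\sqrt\tau g_t-\tau\kappa_0/2\big).
\]

\begin{lemma}\label{l:overlap}
We have $D(K)=\frac12\int_0^1\E[I^\top KI']\,d\tau$, and
\begin{equation}\label{e:post}
\mathbb P(I'_t=1\mid I,\zeta)\le\frac{qB_t}{1-q+qB_t},\qquad
\mathbb P(I'_t=1\mid I)\le qe^{(KI)_t}.
\end{equation}
\end{lemma}

\begin{proof}
The mutual information between $I$ and the observation equals $\frac\tau2\E[I^\top KI]-D(\tau K)$. The I-MMSE identity gives the first formula.

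Given the observation and the other entries of $I'$, the odds of $I'_t=1$ are
\[
\frac q{1-q}B_t\exp\Big(-\tau\sum_{s\ne t}\kappa_{s-t}I'_s\Big)\le\frac{qB_t}{1-q}.
\]
This proves the first inequality. Its right side is concave in $B_t$, and $\E[B_t|I]=e^{\tau(KI)_t}\ge1$. Jensen's inequality proves the second. Both are trivial if $q=1$.
\end{proof}

We shall also use the following consequence of independence and of $e^x-1\le xe^x$. If $U=\sum_sx_sI_s$ with $x_s\ge0$, and $\Xi_0\ge\sum_sx_se^{x_s}$, then
\begin{equation}\label{e:mgf}
\E e^U\le e^{q\Xi_0},\qquad \E[Ue^U]\le q\,\Xi_0\,e^{q\Xi_0}.
\end{equation}

\begin{lemma}\label{l:psi}
Let $W\ge1$, $\rho=1-1/W$ and $\Psi_W(j)=\pi\sum_{u\ge0}\beta_u\beta_{u+j}\rho^{2u+j}$. For $j\ge0$,
\[
\Psi_W(j)\le e^{-j/W}\Big(\log_+\frac W{j+1}+6\Big).
\]
\end{lemma}

\begin{proof}
The sequence $\beta_j$ is decreasing. It satisfies $\sum_{u\le j}\beta_u=(2j+1)\beta_j$, $(2j+1)\beta_j^2\le1$, and $\pi j\beta_j^2\le1$. The terms with $u\le j$ therefore contribute at most $\pi\rho^j$. The others contribute at most $\rho^j\sum_{u>j}e^{-u/W}/u\le\rho^j(\log_+\frac W{j+1}+2)$.
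\end{proof}

The next lemma is the core of the upper bound. The sums $\sum_tB_t$ are discrete multiplicative chaos measures, and we control their fractional moments throughout the subcritical range $\gamma^2<2$. A related threshold for detecting a path in a tree is found in \cite{arias}.

\begin{lemma}\label{l:critical}
Let $m\to\infty$, $L=\log m$, $1\le T=O(\sqrt L)$ and $v\asymp L$. Fix $0<\gamma<\sqrt2$. There is a filter such that
\[
\max_{s\le k}\E\epsilon_s^2\le a^2\Big(v+\frac{L}{\pi^2\gamma^2}+o(L)\Big),\qquad
D(K)\le(1+o(1))\frac{T^2}{2v}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\gamma$ and on the constants in the hypotheses. Put
\[
\ell=L^{1/10},\quad\gamma_2=L^{-1/5},\quad W_1=me^{-2\ell},\quad w=\lfloor me^{-\ell}\rfloor,\quad W_2=\frac{k}{\pi\gamma_2^2v}.
\]
Since $cL^{-3/5}\le W_2/m\le CL^{-1/10}$, we have $W_1\ll w\ll W_2\ll m$. With $\rho_i=1-1/W_i$, take
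\[
c_j=\sqrt\pi\,\beta_j(\gamma\rho_1^j+\gamma_2\rho_2^j).
\]
Its total correlation is
\begin{equation}\label{e:mass}
A:=\sum_{j\in\mathbb Z}\kappa_j=\hat c(1)^2=\pi\big(\gamma\sqrt{W_1}+\gamma_2\sqrt{W_2}\big)^2=(1+o(1))\frac kv .
\end{equation}
In particular, $c/L\le qA=o(1)$.

\medskip\noindent\emph{Part 1: the variance.}
By \eqref{e:filter}, $\E\epsilon_s^2=a^2\sum_{j<s}d_j^2$, where the $d_j$ are the coefficients of $1/((1-z)\hat c(z))$. Let $h=\lceil k/L\rceil$. Let $P$ be the polynomial whose coefficients equal one for $j<k$ and then decrease linearly to zero in $h$ steps, so that
\[
(1-z)P(z)=1-\frac1h\sum_{j=k}^{k+h-1}z^j .
\]
On the closed unit disc, both summands of $\hat c$ have argument in $(-\pi/4,\pi/4)$. Thus $\hat c$ has no zeros there, and its modulus is at least that of either summand. The first $k$ coefficients of $P/\hat c$ are the $d_j$. Parseval's identity and $|1-\rho_iz|\le W_i^{-1}+|1-z|$ give, with $z=e^{i\omega}$,
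\[
\sum_{j<k}d_j^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|P(z)|^2
\min\Big\{\frac{W_1^{-1}+|1-z|}{\pi\gamma^2},\ \frac{W_2^{-1}+|1-z|}{\pi\gamma_2^2}\Big\}d\omega .
\]
For $|\omega|\le1/W_1$, use the second entry of the minimum. The mean of $|P|^2$ on the circle is at most $k+h$, and $|P|\le\min\{2k,2/|1-z|\}$. This range contributes at most
\[
\frac{k+h}{\pi\gamma_2^2W_2}+\frac{C(1+\log(k/W_1))}{\gamma_2^2}=v+O(\sqrt L).
\]
For $|\omega|>1/W_1$, use the first entry. Since $h/W_1\to\infty$, we have $|P|\le(1+o(1))/|1-z|$ uniformly. This range contributes at most
\[
\frac{1+o(1)}{\pi^2\gamma^2}\int_{1/W_1}^{\pi}\frac{W_1^{-1}+2\sin(\omega/2)}{4\sin^2(\omega/2)}\,d\omega=(1+o(1))\frac{L}{\pi^2\gamma^2}.
\]

\medskip\noindent\emph{Part 2: the correlations.}
Fix $\bar\gamma\in(\gamma,\sqrt2)$. For large $m$ and $j\ge0$, we claim
\begin{equation}\label{e:kappa}
\kappa_j\le\bar\gamma^2e^{-j/m}\Big(\log_+\frac m{j+1}+6\Big),\qquad
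0\le\kappa_j-\kappa_{j+1}\le\frac C{j+1},\qquad \kappa_w=o(1).
\end{equation}
The first bound follows from $\kappa_j\le(\gamma+\gamma_2)^2\Psi_{W_2}(j)$ and Lemma~\ref{l:psi}.

For the second, use $\beta_j-\beta_{j+1}=\beta_j/(2j+2)$ and $(1-\rho)\rho^j\le1/(j+1)$. They give $0\le c_j-c_{j+1}\le C(j+1)^{-3/2}$. Hence
\[
0\le\kappa_j-\kappa_{j+1}\le C\sum_{u\ge0}(u+1)^{-1/2}(u+j+1)^{-3/2}\le\frac{C}{j+1}.
\]
For the third, note that $\gamma\rho_1^j\le\gamma_2\rho_2^j$ for all $j\ge w$. Thus $\kappa_w\le2\bar\gamma\gamma_2\Psi_{W_2}(w)\le C\gamma_2\ell=o(1)$.

\medskip\noindent\emph{Part 3: distant pairs.}
Fix $\tau\in[0,1]$; all estimates below are uniform in $\tau$. Call a time $t$ \emph{close} if $I_s=1$ for some $s$ with $|s-t|\le w$. Put
\[
U_t=\sum_{|s-t|>w}\kappa_{s-t}I_s,\qquad \Xi_0=e^{\kappa_w}A=(1+o(1))A .
\]
If $t$ is not close, then $(KI)_t=U_t$. By \eqref{e:post} and \eqref{e:mgf},
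\begin{equation}\label{e:far}
\sum_t\E\big[I'_t(KI)_t1\{t\text{ not close}\}\big]\le q\sum_t\E[U_te^{U_t}]\le(1+o(1))kq^2A .
\end{equation}

\medskip\noindent\emph{Part 4: close pairs.}
Fix $\alpha\in(0,1)$ with $\bar\gamma^2(1+\alpha)<2$, and put $\alpha'=\alpha(1-\bar\gamma^2(1+\alpha)/2)>0$. We show that, for every $s$,
\begin{equation}\label{e:locate}
\mathbb P\big(I'_t=1\text{ for some }t\text{ with }|t-s|\le w\ \big|\ I_s=1\big)\le Ce^{-\alpha'\ell}.
\end{equation}
Condition on $I_s=1$. Except with probability $4wq\le4e^{-\ell}$, there is no other one of $I$ within distance $2w$ of $s$. In that case $(KI)_t=\kappa_{t-s}+U_t$ whenever $|t-s|\le w$.

Divide these times $t$ into the sets $J_l$ on which $2^l\le|t-s|+1<2^{l+1}$, so that $|J_l|\le2^{l+1}$. By \eqref{e:post}, the probability that $I'$ has a one in $J_l$, given $(I,\zeta)$, is at most
\[
\min\Big\{1,\,2q\sum_{t\in J_l}B_t\Big\}\le\Big(2q\sum_{t\in J_l}B_t\Big)^\alpha .
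\]
Write $\kappa^*=\kappa_{2^l-1}$. The variables $U_t$ do not involve $I_s$, are independent of $g$, and satisfy $\E e^{U_t}\le2$. Jensen's inequality, given $g$, bounds the contribution of $J_l$ outside the exceptional event by
\[
\big(4qe^{\tau\kappa^*}\big)^\alpha\ \E\Big(\sum_{t\in J_l}e^{\sqrt\tau g_t-\tau\kappa_0/2}\Big)^\alpha .
\]
All covariances of $g$ on $J_l$ are at least $\kappa_{2^{l+2}}$, which is at least $\kappa^*-C$ by \eqref{e:kappa}. Apply Kahane's inequality to $-x^\alpha$, comparing $g$ with a single common Gaussian of variance $\kappa_{2^{l+2}}$. The last expectation is then at most $C|J_l|^\alpha e^{-\alpha(1-\alpha)\tau\kappa^*/2}$. So the contribution of $J_l$ is at most
\[
C(2^l/m)^\alpha e^{\alpha(1+\alpha)\kappa^*/2}\le C(2^l/m)^{\alpha'} .
\]
Summing over $2^l\le w+1$ proves \eqref{e:locate}. Since $(I,I')$ is exchangeable, it follows that
\[
\sum_t\mathbb P(I'_t=1,\ t\text{ close})\le CTe^{-\alpha'\ell}.
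\]

Next, split $\{1,\ldots,k\}$ into at most $2T$ consecutive intervals of length $\lceil m\rceil$, the last possibly shorter. Let $n_j$ and $n'_j$ count the ones of $I$ and $I'$ in interval $j$. These counts are binomial with mean at most two. For $t$ in interval $j$, \eqref{e:kappa} gives $(KI)_t\le CL\sum_{j'}e^{-|j-j'|}n_{j'}$. H\"older's inequality and the bounded third moments of the counts give $\sum_t\E[I'_t(KI)_t^2]\le CTL^2$. By Cauchy--Schwarz,
\[
\sum_t\E\big[I'_t(KI)_t1\{t\text{ close}\}\big]\le CTLe^{-\alpha'\ell/2}=o(T/L)=o(kq^2A).
\]
Together with \eqref{e:far}, \eqref{e:mass} and Lemma~\ref{l:overlap}, this proves the bound on $D(K)$.
\end{proof}

We turn to the lower bounds. We need one elementary fact: \emph{if uniformly bounded random variables converge in law, their optimal sub-Gaussian constants converge.} Indeed, the functions $2t^{-2}\log\E e^{t(U-\E U)}$ converge uniformly on compact sets, because the second derivatives of the cumulant generating functions do. They are also uniformly $O(1/|t|)$.

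Fix a perturbation. Let $Z=(Z_0,\ldots,Z_{k-1})$ be a centered \emph{Gaussian} vector, independent of $I$, with the covariance matrix $\Sigma$ of $(\epsilon_0,\ldots,\epsilon_{k-1})$. Fix a smooth $\psi$ with $|\psi|\le R$, $0\le\psi'\le1$, and $\psi(x)=x$ on $[-R/2,R/2]$. Define
\begin{equation}\label{e:Y}
Y_s=Z_s+a\sum_{t=1}^sI_t\psi'(GY_{t-1}),\qquad0\le s<k.
\end{equation}
The next lemma turns any test of $Y$ against $Z$ into a learning problem. Storing a trajectory in the last iterate is an idea from privacy auditing \cite{annamalai}, as is the use of random unit vectors as examples \cite{andrew}.

\begin{lemma}\label{l:simulate}
Let $\varphi:\mathbb R^k\to\mathbb R$ be smooth and bounded. If $\varphi(Z)$ is $R'$-sub-Gaussian for some $R'<R$, the worst-case error under Conditions 1 and 2 is at least $\E\varphi(Y)-\E\varphi(Z)$. If instead $|\varphi|\le R$, the same holds under Conditions 1 and 4. Both claims apply to $\ct_k$ and to $\bt_k$.
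\end{lemma}

\begin{proof}
Let $\mu$ be uniform on the unit sphere of $\mathbb R^p$. Write
\[
\bt=(\theta^\circ,\bm u,\bm v_0,\ldots,\bm v_{k-1})\in\mathbb R\times(\mathbb R^p)^{k+1}.
\]
The coordinate $\theta^\circ$ will count steps, and the $\bm v_s$ will record the perturbed values of $\bm u$. For vectors $\bm y_s\in\mathbb R^p$, let $\mathrm{Gr}(\bm y)=(\langle\bm y_s,\bm y_t\rangle/p)_{s,t}$. A uniform unit vector is a normalized Gaussian vector. Hence, if $p\to\infty$ and $\mathrm{Gr}(\bm y)\to\Sigma$, then
\begin{equation}\label{e:proj}
(\langle\bm X,\bm y_s\rangle)_{s<k}\to Z\quad\text{in law.}
\end{equation}

\emph{The loss.} Let $\chi_1$ be a smooth nondecreasing function equal to zero below $k-3/4$ and to one above $k-1/4$. Let $\chi_2$ be a smooth $[0,1]$-valued function on matrices, equal to one near $\Sigma$ and supported in a small neighborhood of $\Sigma$. For a large $\Gamma$, put
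\[
f(\bm x,\bt)=-\big(1-\chi_1(\theta^\circ/\Gamma)\big)\psi(G\langle\bm x,\bm u\rangle)
-\chi_1(\theta^\circ/\Gamma)\,\chi_2(\mathrm{Gr}(\bm v/\Gamma))\,\varphi\big((\langle\bm x,\bm v_s\rangle/\Gamma)_s\big).
\]
If $|\varphi|\le R$, Condition 4 holds. In the sub-Gaussian case, take the support of $\chi_2$ small and $p$ large. By \eqref{e:proj} and the fact above, the factor involving $\varphi$ is then $R$-sub-Gaussian wherever $\chi_2\ne0$. Convex combinations of $R$-sub-Gaussian variables are $R$-sub-Gaussian, so Condition 2 holds.

A nonnegative function with bounded second derivative satisfies $(\chi_1')^2\le C\chi_1$. Therefore $\|\nabla f\|^2\le(1-\chi_1)G^2+C'\chi_1/\Gamma^2$, with $C'$ independent of $\Gamma$. Condition 1 holds for large $\Gamma$.

\emph{An ideal trajectory.} Consider the recursion
\[
\bm u_s=\bm u_{s-1}+a\sum_{j\in M_s}\psi'(G\langle\bm X_j,\check{\bm u}_{s-1}\rangle)\bm X_j,\qquad\bm u_0=0,
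\]
where $\check{\bm u}_s$ is $\bm u_s$ plus its perturbation. Let $p\to\infty$ with all other parameters fixed. Since $\|\bm u_s\|\le akn$, the law of large numbers gives $\mathrm{Gr}(\check{\bm u})\to\Sigma$ in probability. Also $\langle\bm X_i,\bm X_j\rangle\to0$ for $i\ne j$. Apply \eqref{e:proj} to the perturbation vectors, which are independent of the examples. By continuity of the recursion, $(\langle\bm X_i,\check{\bm u}_s\rangle)_s\to Y$ in law for a training example, while $(\langle\bm X,\check{\bm u}_s\rangle)_s\to Z$ for a fresh one. Fix a large $p$.

\emph{The regularizer.} Let $Q:\mathbb R\to\mathbb R$ be a smooth staircase, uniformly close to the identity and locally constant outside short intervals around the points of a fine grid. Apply it coordinatewise. Choose the grid to avoid the atoms of the finitely many coordinates of the ideal vectors $\check{\bm u}_s$. If the intervals are short enough, all these coordinates avoid them with probability arbitrarily close to one. Let $\chi_3$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Put
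\[
r(\bt)=-\frac\Gamma\eta\Big(\theta^\circ+\sum_{s<k}\chi_3(\theta^\circ/\Gamma-s)\langle Q(\bm u),\bm v_s\rangle\Big).
\]
Suppose that the ideal coordinates avoid the intervals and that every perturbation of $\theta^\circ$ has size less than $\Gamma/4$. By induction, step $s+1$ of \eqref{e:sgd} then adds $\Gamma$ to $\theta^\circ$, moves $\bm u$ along the ideal trajectory, sets $\bm v_s=\Gamma Q(\check{\bm u}_s)$, and changes nothing else.

Now let $\Gamma\to\infty$. The final perturbation is negligible after division by $\Gamma$, and $f$ is bounded independently of $\Gamma$, $Q$ and $p$. For either output, the expected training and test losses can therefore be made arbitrarily close to $-\E\varphi(Y)$ and $-\E\varphi(Z)$.
\end{proof}

Under Condition 3, the event $\mathcal A=\{\max_s|Z_s|\le R/(4G)\}$ has probability $1-o(1)$ by a union bound. The difference $Y_s-Z_s$ is always nonnegative and nondecreasing. On $\mathcal A$, we have $\psi'(GY_s)=1$ for as long as $Y_s-Z_s\le R/(4G)$. Hence
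\begin{equation}\label{e:push}
\min\{aN_s,R/(4G)\}\le Y_s-Z_s\le aN_s\quad\text{on }\mathcal A .
\end{equation}
All $o(1)$ terms in the lower bounds are uniform over perturbations of level $\sigma$.

The last lemma constructs the test. The pairing of the Hilbert transform with triangular matrices goes back to \cite{kp}.

\begin{lemma}\label{l:scan}
Assume Condition 3 and fix $\varepsilon\in(0,1)$. Let $J$ be a set of times in $[1,\min\{k-1,m\log m\}]$. Suppose that some random variable $Z_*$ satisfies $\E(Z_s-Z_*)^2\le(1-\varepsilon)\sigma_c^2$ for all $s\in J$. Then there is a smooth $\varphi:\mathbb R^k\to[0,1]$ with
\[
\E\varphi(Z)=o(1),\qquad\E\varphi(Y)\ge1-e^{-|J|/m}-o(1).
\]
\end{lemma}

\begin{proof}
Let $L=\log m$ and $h=\lfloor m/L\rfloor$, and define
\[
x_l=\frac{2}{\pi(2l+1)}\Big(1-\frac{|2l+1|}{2h}\Big),\qquad-h\le l<h .
\]
These numbers sum to zero and have nonnegative tail sums. Moreover,
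\[
H_0:=\sum_{l\ge0}x_l=(1+o(1))L/\pi .
\]
The modulus of their Fourier transform at $\omega$ is that of a Fej\'er mean of $\operatorname{sign}(\sin(\cdot))$ at $\omega/2$, so it is at most one. Convolution with $(x_l)$ is therefore a contraction on $\ell^2$.

Call $t\in J$ \emph{visible} if there is a vector $w^t$ supported on $J$, with sum zero and nonnegative tail sums, such that
\[
\sum_{s\ge t}w^t_s=H_0,\qquad\Var\langle w^t,Z\rangle\le(1-\varepsilon/2)\sigma_c^2 .
\]
Let $t_1<\cdots<t_M$ be the invisible times, and suppose $M\ge2h$. For $h<i\le M-h+1$, place the weight $x_l$ at $t_{i+l}$. The resulting vector meets every requirement for $t_i$ except possibly the variance bound, so it must violate that bound. Since the weights sum to zero, the contraction property gives
\[
(M-2h+1)(1-\varepsilon/2)\sigma_c^2<\sum_i\E\Big(\sum_lx_l(Z_{t_{i+l}}-Z_*)\Big)^2\le M(1-\varepsilon)\sigma_c^2 .
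\]
In all cases, then, $M\le4h/\varepsilon=o(m)$.

Let $\chi$ be a smooth $[0,1]$-valued step, equal to zero below $(1-\varepsilon/8)aL/\pi$ and to one above $(1-\varepsilon/16)aL/\pi$. Put
\[
\varphi(y)=1-\prod_{t\text{ visible}}\big(1-\chi(\langle w^t,y\rangle)\big).
\]
The Gaussian tail bound and the value of $\sigma_c$ give
\[
\E\varphi(Z)\le mL\exp\Big(-\frac{(1-\varepsilon/8)^2}{1-\varepsilon/2}L\Big)\le Lm^{-\varepsilon/4}.
\]

We have $\E[aN_{\max J}]\le aL=o(R/G)$. By \eqref{e:push}, $Y=Z+aN$ on $J$ with probability $1-o(1)$. With probability at least $1-e^{-|J|/m}-o(1)$, there is a visible $t$ with $I_t=1$; take the first one. Nonnegativity of the tail sums gives $\langle w^t,aN\rangle\ge aH_0$. Given $I$, the variable $\langle w^t,Z\rangle$ has standard deviation $O(a\sqrt L)=o(aL)$. So on this event $\varphi(Y)=1$, except with probability $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:filter}}
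By Lemma~\ref{l:overlap} and \eqref{e:mgf},
\[
2D(K)\le q\sum_t\E\big[(KI)_te^{(KI)_t}\big]\le kq^2\,\Xi\,e^{q\Xi}.
\]
Now apply Lemma~\ref{l:reduce}.\qed

\subsection{Proof of Theorem~\ref{t:finite}}
Use \eqref{e:sqrt} with $\rho=1-1/W$. Then $\kappa_j=\gamma^2\Psi_W(|j|)$ and $\sum_j\kappa_j=\pi\gamma^2W$. If $\gamma^2\le1/2$, Lemma~\ref{l:psi} gives $\sum_j\kappa_j^2e^{\kappa_j}\le C\gamma^4W$. Hence
\[
\Xi\le(1+C\gamma^2)\pi\gamma^2W .
\]
We have $(1-\rho z)^{1/2}=1-\sum_{i\ge1}(\beta_{i-1}-\beta_i)\rho^iz^i$. The $j$th coefficient of $(1-\rho z)^{1/2}/(1-z)$ is therefore
\[
W^{-1/2}+\sum_{i>j}(\beta_{i-1}-\beta_i)\rho^i\in[0,W^{-1/2}+\beta_j].
\]
Put $L_k=1+\log k$, so that $\sum_{j<k}\beta_j^2\le L_k$. By Minkowski's inequality, the level of the filter is at most $a(\sqrt{k/W}+\sqrt{L_k})/(\gamma\sqrt\pi)$.

If $k\delta\ge L_k$, take $W=k\delta/L_k$ and $\gamma\sqrt\pi=\sqrt\delta+\delta$. The last bound then equals $\sigma$. Otherwise take $W=1$ and $\gamma\sqrt\pi=a\sqrt k/\sigma<\sqrt\delta$, which gives a random walk of level $\sigma$.

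In both cases $\gamma^2\le\delta$ and $\pi\gamma^2W\le(1+\sqrt\delta)^2ka^2/\sigma^2$. Since $Ta\le\sigma$, we also have $q\Xi\le CTa^2/\sigma^2\le C\delta$. Theorem~\ref{t:filter} gives the result.\qed

\subsection{Proof of Theorem~\ref{t:main}}
For (i), we may pass to subsequences and assume that $\sigma/\sigma_c$ either tends to infinity or is bounded. In the bounded case, $\lambda\le1$ implies $T=O(\sqrt{\log m})$.

\medskip\noindent\emph{Upper bound in (i).}
Suppose that $\sigma/\sigma_c\to\infty$. Since $\log k\le\log m+\log(\sigma/a)$, the quantity $\delta$ of Theorem~\ref{t:finite} tends to zero, and that theorem gives the bound.

Otherwise, fix a small $\varepsilon>0$ and apply Lemma~\ref{l:critical} with
\[
\gamma^2=\frac2{1+\varepsilon},\qquad a^2v=\sigma^2-(1+2\varepsilon)\sigma_c^2 .
\]
The filter has level $\sigma$ for large $m$. Lemma~\ref{l:reduce} bounds its error by $(1+o(1))RT/\sqrt v$. Let $\varepsilon\to0$.

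In both cases, the additional term for $\bt_k$ is $2GTa\le2G\sigma\lambda=o(R\lambda)$.

\medskip\noindent\emph{Lower bound in (i).}
Fix $\varepsilon\in(0,1/2)$ and any perturbation of level $\sigma$. Let $k_0=\lceil(1-\varepsilon)k\rceil$, and let $\bar y$ denote the average of $y_s$ over $k_0\le s<k$. Put $\sigma_*=\sigma$ if $\sigma/\sigma_c\to\infty$, and $\sigma_*^2=\sigma^2-(1-\varepsilon)\sigma_c^2$ otherwise.

Suppose first that $\Var\bar Z\le\sigma_*^2$. This always holds when $\sigma_*=\sigma$. Fix a large $M$, and let $\chi$ be smooth, bounded, nondecreasing, $1$-Lipschitz, and equal to the identity on $[-2M,2M]$. Take
\[
\varphi(y)=(1-\varepsilon)R\,\chi(\bar y/\sigma_*).
\]
By Gaussian concentration, $\varphi(Z)$ is $(1-\varepsilon)R$-sub-Gaussian. We always have $\varphi(Y)\ge\varphi(Z)$. Put $\Delta=aN_{k_0}/\sigma_*$. The event $\mathcal A\cap\{|\bar Z|\le M\sigma_*\}$ is independent of $\Delta$, and $R/(4G)\ge M\sigma_*$ for large $m$. So \eqref{e:push} gives
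\[
\E\varphi(Y)-\E\varphi(Z)\ge(1-\varepsilon)R\,(1-M^{-2}-o(1))\,\E\min\{\Delta,M\}.
\]
Since $T\ge1$ and $Ta\le\sigma_*$, we have $\E\Delta^2\le2(Ta/\sigma_*)^2\le2Ta/\sigma_*$. Therefore
\[
\E\min\{\Delta,M\}\ge\E\Delta-\frac{\E\Delta^2}{M}\ge\Big(1-\varepsilon-\frac2M\Big)\frac{Ta}{\sigma_*}.
\]

Suppose instead that $\Var\bar Z>\sigma_*^2$. Then $\sigma/\sigma_c$ is bounded, so $k\le m\log m$ for large $m$. The average of $\E(Z_s-\bar Z)^2$ over $k_0\le s<k$ is at most
\[
\sigma^2-\Var\bar Z<(1-\varepsilon)\sigma_c^2 .
\]
By Markov's inequality, at least $\varepsilon^2m/3$ of these times satisfy $\E(Z_s-\bar Z)^2\le(1-\varepsilon/2)\sigma_c^2$. Lemma~\ref{l:scan} gives a test with $\E\varphi(Z)=o(1)$ and $\E\varphi(Y)\ge p_0-o(1)$, where $p_0=1-e^{-\varepsilon^2/3}$. The sub-Gaussian constant of $\varphi(Z)$ tends to zero. Hence the test $(2R/p_0)\varphi$ is allowed in Lemma~\ref{l:simulate}, and it gives an error of at least $(2-o(1))R\ge R\lambda$.

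Apply Lemma~\ref{l:simulate} in the first case as well, and let $M\to\infty$ and $\varepsilon\to0$.

\medskip\noindent\emph{Part (ii).}
Apply Lemma~\ref{l:scan} with $Z_*=0$ and with $J$ the set of all times in $[1,\min\{k-1,m\log m\}]$. It gives
\begin{equation}\label{e:sub}
\E\varphi(Z)=o(1),\qquad\E\varphi(Y)\ge1-e^{-T}-o(1).
\end{equation}
For every fixed $M$, the test $MR\varphi$ is allowed in Lemma~\ref{l:simulate} once $m$ is large. Since $T\ge1$, the claim follows.\qed

\subsection{Proofs of Theorems~\ref{t:bounded} and~\ref{t:types}}
Below the threshold, apply Lemma~\ref{l:simulate} to $R(2\varphi-1)$, with $\varphi$ from \eqref{e:sub}. The resulting lower bound matches the trivial upper bound. Above the threshold, the upper bound follows from Theorem~\ref{t:main}.

For the remaining lower bound, take $k_0=\lceil k/2\rceil$ and any $\sigma_*\in(0,\sigma]$ with $\Var\bar Z\le\sigma_*^2$. Use the test $R\tanh(\bar y/\sigma_*)$. The event $\mathcal A\cap\{|\bar Z|\le2\sigma_*\}$ has probability at least $1/2$ for large $m$. Independently, $N_{k_0}\ge T/4$ with probability at least $1/32$, by the Paley--Zygmund inequality. By \eqref{e:push} and Lemma~\ref{l:simulate}, the worst-case error is at least
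\begin{equation}\label{e:tanh}
cR\min\{1,Ta/\sigma_*\}.
\end{equation}
The choice $\sigma_*=\sigma$ completes the proof of Theorem~\ref{t:bounded}.

For \emph{T2pm-SGD} we may take $\sigma_*=2\sigma/\sqrt k$ in \eqref{e:tanh}. Its filter is $c_j=a/\sigma$ for $j<k$. Convexity of the divergence gives
\[
D(\mathsf C^\top\mathsf C)\le\tfrac12\E\|\mathsf CI\|^2\le kT^2a^2/\sigma^2 .
\]
Lemma~\ref{l:reduce} and the trivial bound $2R$ complete the proof of Theorem~\ref{t:types}(ii).

For \emph{T1pm-SGD}, the hypothesis gives $\Var(Z_t-Z_{t-1})\le(1-\varepsilon)a^2/(2\log m)$ for some fixed $\varepsilon>0$. Repeat the last two paragraphs of the proof of Lemma~\ref{l:scan}. Use the statistics $y_t-y_{t-1}$ for all $1\le t\le\min\{k-1,m\log m\}$, and a step $\chi$ between $(1-\varepsilon/4)a$ and $(1-\varepsilon/8)a$. The union bound gives $\E\varphi(Z)\le m^{-\varepsilon/2}\log m$. If $I_t=1$, the statistic at $t$ is $a$ plus a Gaussian with standard deviation $o(a)$. So \eqref{e:sub} holds again, which proves (i).\qed

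\subsection{Proof of Theorem~\ref{t:clip}}
The bound for $\ct_k$ in Lemma~\ref{l:reduce} uses only the representation \eqref{e:structure}, the independence stated before it, and Condition 2. With independent memberships, the representation holds under either form of clipping, with the stated value of $a$.

For batches of fixed size, draw a uniform $b$-subset of $\{1,\ldots,n\}\setminus\{i\}$ at each step, and mark a uniform element of it. Include these choices in $\mathcal G$. When $I_s=1$, replace the marked element by $i$. The resulting batches are independent and uniform. A replacement changes the step by at most $2\eta G/b$ in case (ii), and by at most $2\eta G$ in case (iii). Thus \eqref{e:structure} holds in every case.

Finally, the problems in Lemma~\ref{l:simulate} satisfy Condition 1, so the clipping in case (i) does not affect them.\qed

\end{document}
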